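\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CJ}{\mathcal J}
\newcommand{\CD}{\mathcal D}
\newcommand{\CS}{\mathcal S}
\newcommand{\CX}{\mathcal X}
\newcommand{\CC}{\mathcal C}
\newcommand{\CF}{\mathcal F}
\newcommand{\CR}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}

\title{Optimal inner--outer trade-offs for structured seed matrices\\ in strongly convex optimization}
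\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured L-BFGS methods save evaluations of an expensive data term by solving, in every iteration, a linear system whose seed matrix is assembled from cheap operators such as the Hessian of a regularizer. In practice the inner solver is truncated, so gradient evaluations are traded against matrix-vector products. We determine the optimal worst-case trade-off for smooth strongly convex objectives, up to factors that are polynomial in the number of cheap operators. These operators are fixed, are accessed only through products, and may be used at least as often as the gradient. The problem class is described by arbitrary known linear inequalities between their quadratic forms and the curvature of the objective.

A linear feasibility problem for the coefficients of the seeds decides whether a budget of oracle calls per digit of accuracy suffices. If it is feasible, a nested iteration meets the budget in Hilbert space. If it is infeasible and the gradient budget exceeds a constant, then no randomized algorithm reaches high accuracy with a small fraction of the budget, even on quadratics, provided the dimension is large. For a convex data term and a coercive quadratic regularizer we obtain the trade-off in closed form. It contains the bounds of gradient sliding as a special case and can improve on them by a power of the condition number of the regularizer.
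\end{abstract}

\noindent\textbf{Mathematics Subject Classification} 65F08 $\cdot$ 65F10 $\cdot$ 65J22 $\cdot$ 90C25 $\cdot$ 90C53 $\cdot$ 90C60

\section{Introduction}

\subsection{Topic}

This paper concerns the cost of solving
\[
\min_{x\in\CX}\ \CJ(x),\qquad \CJ(x)=\CD(x)+\CS(x),
\]
on a real Hilbert space $\CX$. As in many inverse problems, gradients of the data term $\CD$ are expensive, while products with an approximation $S$ of the Hessian of the regularizer $\CS$ are cheap.

The structured L-BFGS methods TULIP \cite{MAM24} and ROSE \cite{MA24} exploit this through seed matrices $\tau I+S$ and $D+S$, where $D$ is diagonal. Every iteration then involves a linear system. The convergence theory in \cite{MAM24,MA24} assumes that this system is solved exactly, whereas the implementation of ROSE stops MINRES after at most 10, 30 or 50 steps. The reason appears in \cite[Section~4.1]{MA24}. There, the better seed lowers the number of function evaluations, but on most test problems it more than doubles the total number of MINRES steps. A heuristic stopping rule is used to balance the two costs.

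This raises a basic question. Which combinations of gradient evaluations and products with $S$ are achievable at all? In particular, one would like to know whether an additive seed with a truncated inner solver is the right way to use $S$. One could instead recycle Krylov spaces between the inner solves, precondition with other functions of $S$, or give up the inner--outer structure.

We answer this question for strongly convex $\CJ$ and fixed $S$. Suppose that all we know about the problem is a family of inequalities $a\nabla^2\CJ(x)+bS\preceq cI$, valid for all $x$, and let $1\le N_0\le N_1$. Consider the condition that these inequalities imply
\begin{equation}\label{eq:intro}
\nabla^2\CJ\preceq B\preceq N_0^2\,\nabla^2\CJ
\qquad\text{and}\qquad
B\preceq\beta I\preceq N_1^2\,\nabla^2\CJ
\end{equation}
for some seed $B=\tau I+\sigma S$ and some number $\beta$. If the condition holds, relative accuracy $\eps$ can be reached with $O(N_0\ln(1/\eps))$ gradients and a total of $O(N_1\ln(1/\eps))$ products with $S$. Our main result is the converse. If the condition fails and $N_0\ge3$, then a sufficiently small multiple of these budgets is not enough for any algorithm, for small $\eps$ and in large dimension. The same dichotomy holds for any number of cheap operators.

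The proof of the converse starts from a dual certificate for the infeasibility of \eqref{eq:intro}. We turn this certificate into a rational curve with one pole per oracle. On the resulting quadratic problem, every algorithm is confined to rational approximation with these poles.

\subsection{Related work}

Inexact preconditioning is a classical subject, cf.\ \cite{GO88,GY99,No00}. The inner tolerances of a Chebyshev iteration are optimized in \cite{GGK98}, and \cite{KL07} shows that a varying preconditioner can slow conjugate gradients down to steepest descent. These works analyze particular schemes. They do not ask what is achievable by arbitrary algorithms.

The closest results are those on \emph{gradient sliding} \cite{La16,LO22,KBBGS22}. If $\CD$ and $\CS$ are convex with Lipschitz constants $L_\CD\le L$ of their gradients and $\CJ$ is $\mu$-strongly convex, sliding needs $O(\sqrt{L_\CD/\mu})$ gradients of $\CD$ and $O(\sqrt{L/\mu})$ gradients of $\CS$ per digit. Each count is optimal by itself, so this class has no trade-off. Sliding allows non-quadratic $\CS$, but it does not use bounds on $\nabla^2\CD$ \emph{relative} to $S$. Two-oracle bounds of product form are known for decentralized and affinely constrained problems \cite{SBBLM17,SCKR22}. We are not aware of an earlier characterization for general joint curvature bounds. For relative bounds with respect to a general non-quadratic function, acceleration is impossible \cite{DTAB22}, which is why we keep the cheap operators fixed.

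The ingredients of our upper bounds are known. They are Nesterov's method \cite{Ne04}, polynomial preconditioning \cite{JMP83}, nested Chebyshev iterations \cite{AV89,ST14}, and regularization of the inner problem \cite{LMH18}. The way we pass inner residuals on to the next iteration is a form of error feedback \cite{SK20}.

Lower bounds for a single matrix go back to \cite{Ne92}. Their extension to randomized algorithms uses random rotations and a reduction to block Krylov spaces \cite{CDLLN23,DEM26}; see also \cite{Sh26}. We use that reduction together with the Bernstein--Walsh inequality for rational functions \cite{Wa69}. The new elements are the criterion in Definition~\ref{def:adm} and the passage from its failure to a hard problem in Lemmas~\ref{lem:cert} and~\ref{lem:curve}.

\subsection{Main contributions}

For smooth strongly convex objectives, fixed cheap operators and known curvature bounds, we prove the following.
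\begin{itemize}
\item One linear feasibility problem characterizes the achievable oracle budgets, cf.\ Theorems~\ref{thm:upper} and~\ref{thm:lower}. Additive seeds with truncated inner solves are therefore optimal among all randomized algorithms, up to factors polynomial in the number of operators. The lower bound needs large dimension and a gradient budget above a constant.
\item For one cheap operator, truncated MINRES attains the optimum without additional logarithmic factors if the seed is shifted and the inner residual is carried over, cf.\ Theorem~\ref{thm:upper}.
\item For convex $\CD$ and quadratic $\CS$ with $\mu I\preceq S\preceq LI$, we compute the optimal number of gradients when $m$ products are allowed per gradient. It is attained by the seed $S+\max\{\mu,L/m^2\}I$, which does not depend on the data term, cf.\ Corollary~\ref{cor:convex}.
\item On quadratics, structured L-BFGS with exact line search attains the same bounds. A positive semi-definite perturbation of known rank $\nu$ adds only $O(\nu)$ to the \emph{total} number of inner products, cf.\ Theorem~\ref{thm:lbfgs}.
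\end{itemize}

\subsection{Organization and notation}

Section~\ref{sec:method} describes the method and Section~\ref{sec:results} proves the complexity bounds. Section~\ref{sec:models} evaluates them for model problems, and Section~\ref{sec:concl} concludes.

We write $x^Ty$ for the scalar product of $\CX$. All operators denoted by $B$, $D$, $H$, $P$, $R$ or $S$ are bounded and symmetric. A positive definite $B$ is understood to have a bounded inverse. For such $B$ we set $\norm{x}_B^2=x^TBx$, $\lambda(B)=\norm{B^{-1}}^{-1}$ and $\cond(B)=\norm{B}/\lambda(B)$. The minimizer of $\CJ$ is $x^\ast$, and $\CJ^\ast=\CJ(x^\ast)$. A point $x$ has \emph{accuracy} $\eps\in(0,1)$ if $\CJ(x)-\CJ^\ast\le\eps(\CJ(x_0)-\CJ^\ast)$. Arithmetic is exact throughout.

\section{The inner--outer method IRIS}\label{sec:method}

The outer loop is stated as Algorithm~IRIS (\underline{i}nner--oute\underline{r} iteration with \underline{i}nexact \underline{s}eed). The choice of $B$, $\kappa$ and the inner solver is the subject of this section.

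\begin{algorithm}[h]
\SetAlgoRefName{IRIS}
\DontPrintSemicolon
\caption{Inner--outer iteration with inexact seed}
\KwIn{$x_0\in\CX$, positive definite $B$, $\kappa\ge1$}
Let $\alpha:=(2\kappa)^{-1/2}$, $z_0:=x_0$, $r_0:=0$\;
\For{$k=0,1,2,\ldots$}{
Let $\bar x_k:=(x_k+\alpha z_k)/(1+\alpha)$\;
Let $q_k:=\nabla\CJ(\bar x_k)+(1-\alpha)r_k$\tcp*{carry over the residual}
Compute $d_k$ such that $r_{k+1}:=q_k-Bd_k$ satisfies $\norm{r_{k+1}}_{B^{-1}}\le\frac17\norm{q_k}_{B^{-1}}$\label{line:inner}\;
Let $z_{k+1}:=(1-\alpha)z_k+\alpha\bar x_k-d_k/(2\alpha)$\;
Let $x_{k+1}:=\bar x_k-d_k$\;
}
\end{algorithm}

The condition in Line~\ref{line:inner} is never tested. It will be guaranteed by a fixed number of inner steps. The analysis remains valid if $x_{k+1}$ is replaced by any point with a smaller objective value, for instance a successful L-BFGS trial point.

\subsection{The problem class}

Let $p\ge1$. A problem consists of an objective $\CJ$ and operators $S_1,\ldots,S_{p-1}$. It is accessed through $p$ oracles. Oracle $0$ maps $x$ to $(\CJ(x),\nabla\CJ(x))$, and oracle $j\ge1$ maps $v$ to $S_jv$.

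\begin{assumption}\label{ass:main}
\leavevmode
\begin{enumerate}
\item[1)] The set $\Omega\subset(0,\infty)\times\R^{p-1}$ is non-empty, compact and convex. Its points are written $\omega=(\omega_0,\ldots,\omega_{p-1})$.
\item[2)] The objective $\CJ$ is continuously differentiable. For all $x\in\CX$ and $s\ne0$, the vector $y:=\nabla\CJ(x+s)-\nabla\CJ(x)$ satisfies
\[
\norm{s}^{-2}\bigl(y^Ts,\ s^TS_1s,\ \ldots,\ s^TS_{p-1}s\bigr)\in\Omega .
\]
\end{enumerate}
We denote the class of these problems by $\CF(\Omega)$.
\end{assumption}

\begin{remark}
Since $\Omega$ is an intersection of half-spaces, part~2) expresses an arbitrary family of linear inequalities between the curvature of $\CJ$, the $S_j$ and $I$. Part~1) makes $\CJ$ smooth and strongly convex. The data term itself need not be convex. A fixed preconditioner for the inner solver, such as the Jacobi preconditioner, is included by using it as the scalar product of $\CX$.
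\end{remark}

\subsection{Choice of the seed matrices}

A \emph{budget} is a vector $N=(N_0,\ldots,N_{p-1})$ with $1\le N_0\le\ldots\le N_{p-1}$. We think of $N_j$ as the number of calls to oracle $j$ that we are willing to spend per digit.

\begin{definition}\label{def:adm}
Let $\beta_0(\omega):=\omega_0$. A budget $N$ is \emph{admissible} for $\Omega$ if there are affine functions $\beta_1,\ldots,\beta_p$, where $\beta_j$ depends only on $\omega_j,\ldots,\omega_{p-1}$ and $\beta_p$ is constant, such that
\begin{equation}\label{eq:adm}
\beta_j(\omega)\le\beta_{j+1}(\omega)\le N_j^2\,\omega_0
\qquad\text{for all }\omega\in\Omega\text{ and }j=0,\ldots,p-1 .
\end{equation}
\end{definition}

The conditions \eqref{eq:adm} are linear in the coefficients of the $\beta_j$. For a polytope $\Omega$ they form a finite linear program. Every budget that is componentwise larger than an admissible one is admissible, and so is every sufficiently large budget.

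For $j\ge1$ we obtain the seed $B_j$ from $\beta_j$ by substituting $S_i$ for $\omega_i$ and $I$ for the constant $1$. Under Assumption~\ref{ass:main} the $B_j$ are positive definite, and all pairs $(s,y)$ satisfy
\begin{equation}\label{eq:chain}
y^Ts\le s^TB_1s\le\ldots\le s^TB_ps,
\qquad
s^TB_js\le N_{j-1}^2\,y^Ts\quad(j=1,\ldots,p).
\end{equation}
For $p=2$ this is \eqref{eq:intro}, and $B_1$ is a linear combination of $I$ and $S$, as in TULIP. For $p=3$ with $S_1=S$ and diagonal $S_2$, the seed $B_1$ is a diagonal operator plus a multiple of $S$, as in ROSE, and $B_2$ is a diagonal preconditioner for it.

\subsection{The inner solver}

The next lemma shows that stopping a Chebyshev iteration early has the same effect as shifting the seed.

\begin{lemma}\label{lem:cheb}
Let $B$ and $P$ be positive definite with $B\preceq P^{-1}$, and let $m\ge1$ be an integer. There is a positive definite $P'=\operatorname{Cheb}(B,P,m)$ with
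\[
B\preceq(P')^{-1}\preceq(p+1)B+\frac{1+1/p}{m^2}\,P^{-1}
\]
that can be applied to a vector with $m$ applications of $P$ and $m-1$ products with $B$.
\end{lemma}

\begin{proof}
Let $\eta:=p^{-1/2}$ and $t_0:=\tanh^2(\eta/m)\le\eta^2/m^2$. With the Chebyshev polynomial $T_m$ define
\[
q(t):=\frac{1}{\cosh(2\eta)+1}\left(\cosh(2\eta)-T_m\Bigl(\frac{1+t_0-2t}{1-t_0}\Bigr)\right).
\]
Since $(1+t_0)/(1-t_0)=\cosh(2\eta/m)$, we have $q(0)=0$. Hence $\hat q(t):=q(t)/t$ is a polynomial of degree $m-1$.

On $[t_0,1]$ there holds $\tanh^2\eta\le q\le1$. On $[0,t_0]$ the function $q$ is increasing and concave with $q(t_0)=\tanh^2\eta$, so $(t/t_0)\tanh^2\eta\le q(t)\le1$ there. Using $\coth^2\eta\le1+\eta^{-2}=p+1$, we find that $\hat q>0$ on $[0,1]$ and
\[
t\le\frac1{\hat q(t)}\le\coth^2\eta\,\max\{t,t_0\}\le(p+1)t+\frac{1+1/p}{m^2}.
\]
The spectrum of $X:=P^{1/2}BP^{1/2}$ lies in $[0,1]$. Thus $P':=P^{1/2}\hat q(X)P^{1/2}=\hat q(PB)P$ satisfies the inequalities, and Horner's scheme gives the cost.
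\end{proof}

For an admissible budget we nest this construction. Let $M_0:=1$ and $P_p:=B_p^{-1}$, which is a multiple of $I$. For $j=1,\ldots,p-1$ set
\begin{equation}\label{eq:nest}
m_j:=\Bigl\lceil\frac{N_j}{N_0M_{j-1}}\Bigr\rceil,\qquad
M_j:=m_jM_{j-1},\qquad
P_j:=\operatorname{Cheb}(B_j,P_{j+1},m_j).
\end{equation}

\begin{lemma}\label{lem:nest}
Let Assumption~\ref{ass:main} hold and let $N$ be admissible. Then $P_1$ is well-defined, and all pairs $(s,y)$ satisfy
\[
y^Ts\le s^TP_1^{-1}s\le e\,p^2N_0^2\,y^Ts .
\]
One application of $P_1$ requires at most $M_j-1<2N_j/N_0$ products with $S_j$.
\end{lemma}

\begin{proof}
By induction, $N_j/N_0\le M_j<2N_j/N_0$. By downward induction, $B_j\preceq B_{j+1}\preceq P_{j+1}^{-1}$. So Lemma~\ref{lem:cheb} applies on each level and yields
\[
B_1\preceq P_1^{-1}\preceq\Bigl(1+\frac1p\Bigr)^{p-1}\Bigl[(p+1)\sum_{j=1}^{p-1}\frac{B_j}{M_{j-1}^2}+\frac{B_p}{M_{p-1}^2}\Bigr].
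\]
By \eqref{eq:chain} we have $s^TB_js/M_{j-1}^2\le N_0^2y^Ts$. The first claim follows since $(p+1)(p-1)+1=p^2$.

One application of $P_1$ involves $M_{j-1}$ applications of $P_j$ and hence $M_j-M_{j-1}$ products with $B_j$. The operator $S_i$ occurs only in $B_1,\ldots,B_i$, and the corresponding sum telescopes to $M_i-1$.
\end{proof}

Truncated MINRES is not a linear operator, so we need a different estimate for it.

\begin{lemma}\label{lem:minres}
Let $B$ be positive definite. The residual $r$ after $n$ steps of MINRES or conjugate gradients for $Bd=q$, started at zero, satisfies
\[
\norm{r}_{B^{-1}}\le\frac{\sqrt{\cond(B)}}{2n+1}\,\norm{q}_{B^{-1}} .
\]
\end{lemma}

\begin{proof}
With $t=\norm{B}\sin^2\vartheta$, the function $\pi(t):=\sin((2n+1)\vartheta)/((2n+1)\sin\vartheta)$ is a polynomial of degree $n$. It satisfies $\pi(0)=1$ and $t\pi(t)^2\le\norm{B}/(2n+1)^2$ on $[0,\norm B]$. For MINRES this gives
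\[
\lambda(B)\norm{r}_{B^{-1}}^2\le\norm{r}^2\le\norm{\pi(B)q}^2\le\frac{\norm{B}}{(2n+1)^2}\norm{q}^2_{B^{-1}} .
\]
Conjugate gradients minimize $\norm{r}_{B^{-1}}$ over the same Krylov space.
\end{proof}

\section{Complexity results}\label{sec:results}

We treat admissible budgets in Section~\ref{sec:upper} and the remaining ones in Section~\ref{sec:lower}. Section~\ref{sec:time} combines the two, and Section~\ref{sec:quad} is devoted to L-BFGS on quadratics.

\subsection{Upper bounds for Algorithm IRIS}\label{sec:upper}

We first show that a fixed relative accuracy of the inner solver preserves acceleration.

\begin{lemma}\label{lem:outer}
Let $\CJ$ be continuously differentiable with $y^Ts\le s^TBs\le\kappa\,y^Ts$ for all pairs $(s,y)$. Then the iterate $x_k$ of IRIS has accuracy $\eps$ for all $k\ge\sqrt{2\kappa}\ln(2/\eps)$.
\end{lemma}

\begin{proof}
Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the scalar product and the norm induced by $B$. In this norm $\CJ$ is $1$-smooth and $2\alpha^2$-strongly convex. Set
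\[
e_k:=B^{-1}r_k,\qquad v_k:=z_k-\frac{e_k}{2\alpha},\qquad
E_k:=\CJ(x_k)-\CJ^\ast+\alpha^2|v_k-x^\ast|^2 .
\]
Fix $k$ and let $g:=B^{-1}\nabla\CJ(\bar x_k)$ and $\bar e:=(1-\alpha)e_k$. The algorithm gives $d_k=g+\bar e-e_{k+1}$ as well as
\[
v_{k+1}=(1-\alpha)v_k+\alpha\bar x_k-\frac g{2\alpha},\qquad
\alpha(v_k-\bar x_k)=\bar x_k-x_k-\frac{e_k}2 .
\]
We expand the square and use the convexity of $|\cdot|^2$, followed by the strong convexity of $\CJ$, to obtain
\begin{align*}
\alpha^2|v_{k+1}-x^\ast|^2
&\le(1-\alpha)\alpha^2|v_k-x^\ast|^2+\alpha\bigl(\alpha^2|\bar x_k-x^\ast|^2+\langle g,x^\ast-\bar x_k\rangle\bigr)\\
&\qquad+(1-\alpha)\langle g,x_k-\bar x_k\rangle+\tfrac12\langle g,\bar e\rangle+\tfrac14|g|^2\\
&\le(1-\alpha)E_k-\bigl(\CJ(\bar x_k)-\CJ^\ast\bigr)+\tfrac12\langle g,\bar e\rangle+\tfrac14|g|^2 .
\end{align*}
Smoothness yields $\CJ(x_{k+1})\le\CJ(\bar x_k)-\frac12|g|^2+\frac12|\bar e-e_{k+1}|^2$. Adding the two estimates and using $\frac12\langle g,\bar e\rangle\le\frac18|g|^2+\frac12|\bar e|^2$, we arrive at
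\[
E_{k+1}\le(1-\alpha)E_k-\tfrac18|g|^2+\tfrac32|\bar e|^2+|e_{k+1}|^2 .
\]
By Line~\ref{line:inner}, $3|e_{k+1}|^2\le\frac3{49}|g+\bar e|^2\le\frac18(|g|^2+|\bar e|^2)$. Therefore
\[
E_{k+1}+2|e_{k+1}|^2\le(1-\alpha)\bigl(E_k+2|e_k|^2\bigr).
\]
The claim follows from $e_0=0$ and $E_0\le2(\CJ(x_0)-\CJ^\ast)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:main} hold and let $N$ be admissible. Then:
\begin{enumerate}
\item[1)] IRIS with $B=P_1^{-1}$, $\kappa=ep^2N_0^2$ and $d_k=P_1q_k$ reaches accuracy $\eps$ within $\lceil3pN_0\ln(2/\eps)\rceil$ iterations. Each iteration uses one gradient and fewer than $2N_j/N_0$ products with $S_j$.
\item[2)] Let $p=2$ and $m:=N_1/N_0$. IRIS with $B=B_1+m^{-2}B_2$, $\kappa=2N_0^2$ and $\lceil5m\rceil$ steps of MINRES or conjugate gradients in Line~\ref{line:inner} reaches accuracy $\eps$ within $\lceil2N_0\ln(2/\eps)\rceil$ iterations. Each iteration uses one gradient and at most $\lceil5m\rceil+1$ products with $S_1$.
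\end{enumerate}
In both cases oracle $j$ is called $O(pN_j\ln(2/\eps))$ times.
\end{theorem}

\begin{proof}
In 1) all $r_k$ vanish, so no products with $B$ are needed, and Lemmas~\ref{lem:nest} and~\ref{lem:outer} apply.

In 2), \eqref{eq:chain} gives $y^Ts\le s^TBs\le2N_0^2y^Ts$. Since $B_2$ is a multiple of $I$ and $0\preceq B_1\preceq B_2$, we have $\cond(B)\le1+m^2\le2m^2$. As $7\sqrt2<10$, Lemma~\ref{lem:minres} guarantees the condition in Line~\ref{line:inner}, and Lemma~\ref{lem:outer} applies.
\end{proof}

\subsection{Lower bounds for all algorithms}\label{sec:lower}

By an \emph{algorithm} we mean any measurable, possibly randomized procedure that knows $\Omega$, chooses oracles and query vectors adaptively, and returns a point $\hat x$. Its memory and its computations between oracle calls are unrestricted. In particular, it may operate on individual coordinates, as ROSE does.

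\begin{assumption}\label{ass:lower}
\leavevmode
\begin{enumerate}
\item[1)] The set $\Omega$ is as in Assumption~\ref{ass:main}. The budget $N$ is not admissible for $\Omega$, and $N_0\ge2\sqrt p$.
\item[2)] The algorithm calls oracle $j$ at most $n_j$ times. We set
\[
T:=\sum_{j=0}^{p-1}n_j,\qquad \Lambda:=\frac1{N_0}+\sum_{j=0}^{p-1}\frac{n_j}{N_j}.
\]
\item[3)] The dimension of $\CX$ is infinite or at least $8(pT+2)^2(T+1)$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:lower} hold. Then there is a problem in $\CF(\Omega)$ with quadratic $\CJ$ and $x^\ast\ne x_0:=0$ such that, with probability at least $3/4$,
\[
\CJ(\hat x)-\CJ^\ast\ge\tfrac12\exp\bigl(-6p^{3/2}\Lambda\bigr)\bigl(\CJ(x_0)-\CJ^\ast\bigr).
\]
\end{theorem}

\begin{remark}
If $n_j\le N_j\ln(1/\eps)/(12p^{5/2})$ for all $j$, the factor on the right is at least $\frac12e^{-3p}\sqrt\eps$, which exceeds $\eps$ for small $\eps$. Thus Theorems~\ref{thm:upper} and~\ref{thm:lower} match for all oracles simultaneously, up to a factor that is polynomial in $p$ and independent of $\Omega$.
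\end{remark}

The proof needs three lemmas. In all of them Assumption~\ref{ass:lower} is in force.

\subsubsection{From infeasibility to a rational curve}

Let $\CC:=\{t(\omega,1):t\ge0,\ \omega\in\Omega\}\subset\R^{p+1}$, with coordinates numbered $0,\ldots,p$. This is a closed convex cone. Its non-zero elements have positive coordinates $0$ and $p$.

\begin{lemma}\label{lem:cert}
There are $u^j,v^j\in\CC$, $j=0,\ldots,p-1$, such that with $u^p:=0$ the following holds.
\begin{enumerate}
\item[1)] The coordinates $j+1,\ldots,p$ of $\Delta^j:=u^j-u^{j+1}-v^j$ vanish.
\item[2)] $u^0_0\ge\sum_jN_j^2v^j_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We regard the $\beta_j$ as linear forms on $\R^{p+1}$. Then $\beta_0$ is the coordinate $0$, and $\beta_j$ for $j\ge1$ ranges over all forms in the coordinates $j,\ldots,p$. As $N$ is not admissible, the affine space of all tuples
\[
\bigl(\beta_{j+1}-\beta_j,\ N_j^2\beta_0-\beta_{j+1}\bigr)_{j=0}^{p-1}
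\]
is disjoint from $(\CC^\ast)^{2p}$, where $\CC^\ast$ is the dual cone. By separation and $\CC^{\ast\ast}=\CC$, there are $u^j,v^j\in\CC$, not all zero, such that
\[
\sum_{j=0}^{p-1}\beta_{j+1}(\Delta^j)-u_0^0+\sum_{j=0}^{p-1}N_j^2v_0^j\le0
\]
for all choices of $\beta_1,\ldots,\beta_p$. This implies 1) and the first inequality in 2). If all $v^j$ were zero, then 1) would give $u^0_p=\ldots=u^p_p=0$, so all $u^j$ would be zero, too. This proves the second inequality.
\end{proof}

\begin{lemma}\label{lem:curve}
Let $\psi_j(w):=N_j^2w/(w+N_j^2)$. There is a curve $\gamma:[0,\infty]\to\Omega$ such that
\begin{enumerate}
\item[1)] its component $\gamma_i$ is a real linear combination of $1,\psi_i,\ldots,\psi_{p-1}$;
\item[2)] the rational function $\gamma_0$ has a zero $w_\ast\in\mathbb C$ with $|w_\ast|\le p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale the vectors of Lemma~\ref{lem:cert} by a common factor so that $\sum_jN_j^2v^j_p=1$, and define
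\[
\hat\gamma:=\sum_{j=0}^{p-1}\bigl(N_j^2v^j+\psi_j\Delta^j\bigr)
=\sum_{j=0}^{p-1}(N_j^2-\psi_j)v^j+\psi_0u^0+\sum_{j=1}^{p-1}(\psi_j-\psi_{j-1})u^j .
\]
On $[0,\infty]$ we have $0\le\psi_0\le\ldots\le\psi_{p-1}$ and $\psi_j\le N_j^2$. So the second expression shows $\hat\gamma(w)\in\CC$. The first expression and Lemma~\ref{lem:cert}~1) show that $\hat\gamma_p\equiv1$ and that $\hat\gamma_i$ involves only the $\psi_j$ with $j\ge i$. Hence $\hat\gamma=(\gamma,1)$ for a curve $\gamma$ in $\Omega$ that satisfies 1).

We have $\gamma_0(0)=\sum_jN_j^2v_0^j>0$. From $\psi_j'(0)=1$ and Lemma~\ref{lem:cert}~2) we obtain
\[
\gamma_0'(0)=u_0^0-\sum_jv_0^j\ge(1-N_0^{-2})\,\gamma_0(0).
\]
The function $Q(w):=\gamma_0(w)\prod_j(1+w/N_j^2)$ is a polynomial of degree at most $p$, and
\[
\frac{Q'(0)}{Q(0)}=\frac{\gamma_0'(0)}{\gamma_0(0)}+\sum_jN_j^{-2}\ge1 .
\]
The left-hand side is the sum of $-1/w$ over the zeros $w$ of $Q$. So some zero satisfies $|w_\ast|\le p$. Since $p<N_0^2$, it is a zero of $\gamma_0$.
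\end{proof}

\subsubsection{Rational approximation}

Let $t_j:=n_0+\ldots+n_j$. Let $\CR$ be the space of functions $q(w)/\prod_j(w+N_j^2)^{t_j}$, where $q$ is a real polynomial of degree at most $\sum_jt_j$. These functions are continuous on $[0,\infty]$, and $\dim\CR\le pT+1$. By Lemma~\ref{lem:curve}~1),
\begin{equation}\label{eq:monomials}
\gamma_0^{i_0}\cdots\gamma_{p-1}^{i_{p-1}}\in\CR\qquad\text{whenever }0\le i_j\le n_j\text{ for all }j .
\end{equation}

\begin{lemma}\label{lem:approx}
There are $K\le pT+2$ points $w_1,\ldots,w_K\in[0,\infty]$ and weights $\pi_a>0$ with sum $1$ such that
\[
\sum_{a=1}^K\pi_a\bigl(1-\gamma_0(w_a)f(w_a)\bigr)^2\ge\exp\bigl(-6p^{3/2}\Lambda\bigr)\qquad\text{for all }f\in\CR .
\]
\end{lemma}

\begin{proof}
Among the functions $1-\gamma_0f$ with $f\in\CR$, let $\rho$ have the smallest maximum norm on $[0,\infty]$, and call this norm $E$. The function
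\[
F(\zeta):=\rho(-\zeta^2)\prod_{j=0}^{p-1}\Bigl(\frac{N_j-\zeta}{N_j+\zeta}\Bigr)^{t_j+1}
\]
is rational, has no poles in $\operatorname{Re}\zeta\ge0$, and is bounded at infinity. On the imaginary axis we have $|F|\le E$. By the maximum principle, this bound holds in the whole half-plane.

Choose $\zeta$ in this half-plane with $-\zeta^2=w_\ast$. Then $\rho(-\zeta^2)=1$ and $|\zeta|\le\sqrt p\le N_j/2$. Since $(1-t)/(1+t)\ge e^{-3t}$ on $[0,\frac12]$ and $\sum_{j\ge i}1/N_j\le p/N_i$, we obtain
\[
E\ge\exp\Bigl(-3\sqrt p\sum_j\frac{t_j+1}{N_j}\Bigr)\ge\exp\bigl(-3p^{3/2}\Lambda\bigr).
\]

We now use the characterization of best uniform approximation from a finite dimensional space, together with Carath\'eodory's theorem \cite[Chapters~1 and~3]{Ch66}. It provides at most $\dim\CR+1$ points $w_a$ with $|\rho(w_a)|=E$, and positive weights $\pi_a$ with sum $1$, such that $\sum_a\pi_a(\rho\gamma_0f)(w_a)=0$ for all $f\in\CR$. Thus $\sum_a\pi_a\rho(w_a)(1-\gamma_0f)(w_a)=E^2$ for all $f\in\CR$. The Cauchy--Schwarz inequality gives the claim.
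\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\emph{The problem.} Let $M:=8K(T+1)$ and $n:=KM\le\dim\CX$. We view $\R^n$ as the sum of $K$ blocks $\R^M$. A function $f$ on $[0,\infty]$ acts on $\R^n$ by multiplying block $a$ with $f(w_a)$. Let $G_j$ be the operator that belongs to $\gamma_j$. Let $b\in\R^n$ have the blocks $(\pi_a\gamma_0(w_a))^{1/2}e_1$, where $e_1$ is the first unit vector of $\R^M$. For an orthogonal matrix $U$ define
\[
\CJ(x):=\tfrac12x^TUG_0U^Tx-(Ub)^Tx,\qquad S_j:=UG_jU^T .
\]
The vectors in Assumption~\ref{ass:main}~2) are convex combinations of the $\gamma(w_a)$, so this problem belongs to $\CF(\Omega)$. Moreover, $\CJ(0)-\CJ^\ast=\frac12b^TG_0^{-1}b=\frac12$.

If $\CX$ is larger than $\R^n$, we fix $\omega\in\Omega$ and let the Hessian and the $S_j$ act on the orthogonal complement as the scalars $\omega_0$ and $\omega_j$. This part of each oracle can be simulated, and deleting the corresponding component of $\hat x$ does not increase $\CJ$. So we may assume $\CX=\R^n$. We also reveal $Ub$ to the algorithm. Then oracle $j$ amounts to a product with $UG_jU^T$, including for $j=0$.

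We draw $U$ from the Haar measure. By Fubini's theorem it suffices to prove the bound, with probability $3/4$ over $U$, for every deterministic algorithm.

\emph{Reduction to a rational Krylov space.} Conditionally on its restriction to a subspace $V$, the matrix $U$ is uniformly distributed among the orthogonal extensions of this restriction. We can therefore generate $U$ while the algorithm runs. Let $g_1,\ldots,g_{T+1}$ be independent standard Gaussian vectors in $\R^n$. Starting from $V=\{0\}$, we use two operations.
\begin{enumerate}
\item[(i)] To evaluate $Uv$ for $v\notin V$, map the normalized component of $v$ in $V^\perp$ to a new uniformly distributed unit vector of $(UV)^\perp$. Replace $V$ by $V+\R v$.
\item[(ii)] To evaluate $U^Tx$ for $x\notin UV$, let the preimage of the normalized component of $x$ in $(UV)^\perp$ be the normalized projection of the next unused $g_i$ onto $V^\perp$. Replace $V$ by $V+\R g_i$.
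\end{enumerate}
First we apply (i) to $b$. For a query $x$ to oracle $j$ we apply (ii) to $x$ and then (i) to $G_jU^Tx$. Finally we apply (ii) to $\hat x$ and complete $U$ uniformly. Each query is determined by the part of $U$ that has been generated before it, so this procedure produces the correct joint distribution.

The space $V$ grows only by adjoining $b$, some $g_i$, or a vector $G_jv$ with $v\in V$, and the last case occurs at most $n_j$ times. By induction and \eqref{eq:monomials}, there are $f,f_1,\ldots,f_{T+1}\in\CR$ with
\[
U^T\hat x=fb+\sum_{i=1}^{T+1}f_ig_i .
\]

\emph{The error.} Let $W_a\subset\R^M$ be spanned by the $a$-th blocks of the $g_i$. Block $a$ of $U^T(\hat x-x^\ast)$ equals
\[
\bigl(\pi_a/\gamma_0(w_a)\bigr)^{1/2}\bigl(\gamma_0(w_a)f(w_a)-1\bigr)e_1
\]
plus an element of $W_a$. Consequently,
\[
\frac{\CJ(\hat x)-\CJ^\ast}{\CJ(0)-\CJ^\ast}\ge\sum_{a=1}^K\pi_a\bigl(1-\gamma_0(w_a)f(w_a)\bigr)^2\dist(e_1,W_a)^2 .
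\]
The space $W_a$ is a uniformly distributed subspace of dimension $T+1$, so $1-\dist(e_1,W_a)^2$ has expectation $(T+1)/M$. By Markov's inequality, the probability that $\dist(e_1,W_a)^2<\frac12$ for some $a$ is at most $2K(T+1)/M=\frac14$. Lemma~\ref{lem:approx} holds for every $f\in\CR$, so the proof is complete.\qed

\subsection{Optimal run-time}\label{sec:time}

Suppose that a call to oracle $j$ costs $c_j$, where $c_0\ge\ldots\ge c_{p-1}>0$, and that other operations are free. Define
\[
\Theta^\ast:=\inf\bigl\{\Theta\ge c_0:\ (\Theta/c_0,\ldots,\Theta/c_{p-1})\text{ is admissible for }\Omega\bigr\}.
\]

\begin{corollary}\label{cor:time}
Let $\Omega$ be as in Assumption~\ref{ass:main}. Then:
\begin{enumerate}
\item[1)] IRIS reaches accuracy $\eps$ on $\CF(\Omega)$ at cost $O(p^2\Theta^\ast\ln(2/\eps))$.
\item[2)] Let $\Theta^\ast\ge4\sqrt p\,c_0$ and let $\CX$ be infinite dimensional. If an algorithm of cost at most $C$ reaches accuracy $\eps$ with probability at least $1/2$ on every quadratic problem in $\CF(\Omega)$, then
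\[
C\ge\frac{\Theta^\ast}{12p^{5/2}}\ln\frac1{2\eps}-c_0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For 1) apply Theorem~\ref{thm:upper}~1) with $N_j=2\Theta^\ast/c_j$. Each iteration costs less than $2pc_0$. For 2) apply Theorem~\ref{thm:lower} with $N_j=\Theta^\ast/(2c_j)$ and $n_j=\lfloor C/c_j\rfloor$, for which $\Lambda\le2(pC+c_0)/\Theta^\ast$.
\end{proof}

For $p=2$ this method takes about $c_0/c_1$ inner steps per gradient. The number of inner steps can thus be fixed from the cost ratio alone, and only the seed depends on $\Omega$.

\subsection{Structured L-BFGS on quadratics}\label{sec:quad}

On quadratics, the outer loop of IRIS can be replaced by L-BFGS. This removes the need to know the scale of the seed, and it allows for eigenvalues that violate the curvature bounds.

\begin{theorem}\label{thm:lbfgs}
Let $N$ be admissible for $\Omega$. Let $\CJ$ be quadratic with Hessian $H+R$, where $\frac12x^THx$ and $S_1,\ldots,S_{p-1}$ satisfy Assumption~\ref{ass:main} and $R\succeq0$ has rank at most $\nu$. Let $\Gamma:=\ln(4/\eps)$, and build $P_1$ by \eqref{eq:nest} for the budget $N_j':=\max\{N_j,\nu/\Gamma\}$. Then L-BFGS with inverse seed $P_1$, any memory $\ell\ge1$ and exact line search reaches accuracy $\eps$ with at most
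\[
3p\max\{\nu,N_0\Gamma\}+1\ \text{ gradients}\qquad\text{and}\qquad 6p\max\{\nu,N_j\Gamma\}\ \text{ products with }S_j .
\]
\end{theorem}

\begin{proof}
On a strongly convex quadratic, L-BFGS with a fixed inverse seed $P_1$ and exact line search generates the iterates of conjugate gradients preconditioned by $P_1$ \cite{No80,KON98}. After the initial gradient, each iteration needs one application of $P_1$ and one gradient, which provides the product of the Hessian with the search direction.

Let $\kappa:=ep^2(N_0')^2$. By Lemma~\ref{lem:nest}, the spectrum of $P_1(H+R)$ lies in $[1/\kappa,1]$, except for at most $\nu$ eigenvalues $\lambda_i>1$. As in \cite{AL86}, multiply the Chebyshev residual polynomial of degree $k$ for this interval by the factors $1-t/\lambda_i$, which are bounded by $1$ on it. This gives
\[
\CJ(x_{\nu+k})-\CJ^\ast\le4e^{-4k/\sqrt\kappa}\bigl(\CJ(x_0)-\CJ^\ast\bigr).
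\]
So $\nu+\lceil\sqrt\kappa\,\Gamma/4\rceil\le3pN_0'\Gamma$ iterations suffice. Each of them uses fewer than $2N_j'/N_0'$ products with $S_j$.
\end{proof}

\section{Model problems}\label{sec:models}

We now evaluate the criterion in three situations with $p=2$. We count gradients of $\CJ$. For a quadratic regularizer, one such gradient costs one gradient of $\CD$ and one product with $S$, so counting gradients of $\CD$ instead changes only constants.

\subsection{Convex data terms and quadratic regularizers}

\subsubsection{Problems under consideration}

Let $\CS(x)=\frac12x^TSx$ with $\mu I\preceq S\preceq LI$ and $\mu>0$. Let $\phi:[0,\infty)\to[0,\infty)$ be concave. We consider all continuously differentiable data terms for which $z:=\nabla\CD(x+s)-\nabla\CD(x)$ satisfies
\begin{equation}\label{eq:phi}
0\le\frac{z^Ts}{\norm s^2}\le\phi\Bigl(\frac{s^TSs}{\norm s^2}\Bigr)\qquad\text{for all }x\text{ and }s\ne0 .
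\end{equation}
This is the class $\CF(\Omega)$ with $\Omega=\{\omega:\ \mu\le\omega_1\le L,\ \omega_1\le\omega_0\le\omega_1+\phi(\omega_1)\}$.

\subsubsection{Results}

\begin{corollary}\label{cor:convex}
Consider the class \eqref{eq:phi}. For $m\ge1$ let
\[
\tau:=\max\Bigl\{\mu,\frac L{m^2}\Bigr\},\qquad \kappa_m:=\frac{\tau+\phi(\tau)}{\mu}.
\]
Then:
\begin{enumerate}
\item[1)] IRIS with $B_1$ a multiple of $\tau I+S$ reaches accuracy $\eps$ with $\lceil9\sqrt{\kappa_m}\ln(2/\eps)\rceil$ gradients and fewer than $m$ products with $S$ per gradient.
\item[2)] Let $\kappa_m\ge24$ and let $\dim\CX$ be as in Assumption~\ref{ass:lower}. For every algorithm with at most $n$ gradients and $mn$ products, the class contains a quadratic on which the relative error is at least $\frac12\exp(-30(2n+1)/\sqrt{\kappa_m})$ with probability at least $3/4$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $h(t):=t+\phi(t)$ is non-decreasing, and $h(t)/t$ is non-increasing. Hence $\beta_1(t):=h(\tau)(1+t/\tau)\ge h(t)$. On $\Omega$ we have $\beta_1(\omega_1)\le2\kappa_m\omega_0$ and $\beta_2:=\beta_1(L)\le2m^2\kappa_m\omega_0$. So $(N_0,mN_0)$ is admissible for $N_0^2=2\kappa_m$. Theorem~\ref{thm:upper}~1) and Lemma~\ref{lem:nest} with $M_1=\lceil m\rceil$ prove 1).

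Conversely, let $(N_0,mN_0)$ be admissible with some $\beta_1,\beta_2$. Since $(\mu,\mu)\in\Omega$, we have $\beta_1(\mu)\le N_0^2\mu$ and $\beta_1(L)\le\beta_2\le m^2N_0^2\mu$. The number $\tau$ is a convex combination of $\mu$ and $L$ with weight at most $m^{-2}$ on $L$. Thus $h(\tau)\le\beta_1(\tau)\le2N_0^2\mu$, that is, $N_0^2\ge\kappa_m/2$. Theorem~\ref{thm:lower} with $N_0^2=\kappa_m/3$ now proves 2).
\end{proof}

Let $\chi:=L/\mu$, and consider $\phi(t)=\kappa\mu(t/\mu)^\theta$ with $\kappa\ge1$ and $\theta\in[0,1]$. By Jensen's inequality this covers $0\preceq\nabla^2\CD\preceq\kappa\mu(S/\mu)^\theta$. Inserting $m=N_1/N_0$ shows that, up to constant factors, the admissible budgets $N_0\le N_1$ are those with
\begin{equation}\label{eq:frontier}
N_0\ge\sqrt\kappa,\qquad N_1\ge\sqrt\chi,\qquad N_0^{1-\theta}N_1^{\theta}\ge\sqrt{\kappa\chi^\theta}.
\end{equation}
For $\theta=0$ we recover the bounds of gradient sliding, and there is no trade-off. For $\theta=1$ the product $\sqrt{\kappa\chi}$ of outer and inner iteration numbers cannot be avoided. In between, fewer gradients must be paid for with more products in total. Table~\ref{tab} compares the bounds for $\theta=\frac12$.

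\begin{table}[h]
\centering
\caption{Order of the number of oracle calls per digit for $\theta=\frac12$ and $\kappa^2\le\chi$. The last row is the optimal trade-off \eqref{eq:frontier}.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Method & Gradients & Products with $S$\\
\midrule
Acceleration without seed & $\sqrt\chi$ & $\sqrt\chi$\\
Gradient sliding & $\sqrt\kappa\,\chi^{1/4}$ & $\sqrt\chi$\\
Seed $S$, solved to fixed accuracy & $\sqrt\kappa$ & $\sqrt{\kappa\chi}$\\
IRIS, any $N_0\in[\sqrt\kappa,\kappa]$ & $N_0$ & $\kappa\sqrt\chi/N_0$\\
\bottomrule
\end{tabular}
\end{table}

The value $\theta=\frac12$ arises when the data Hessian is bounded by the squared $H^1$ norm and the regularizer is equivalent to the squared $H^2$ norm. This is a convex model for a gradient-based image distance with curvature regularization. Under mesh refinement $\chi$ grows while $\kappa$ stays bounded. The choice $N_0=\kappa$ then gives a mesh-independent number of gradients, while all inner solves together need the same order of products as a single Chebyshev solve with $S$.

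\subsection{Diagonal seeds}

Let $S\succeq0$, and let $B=D+S$ and $B'=\tau I+S$ be fixed positive definite seeds with $\tau\ge0$ and $\norm D\le\norm S$. Suppose that for some $\kappa\le\kappa'$ all pairs $(s,y)$ satisfy
\[
y^Ts\le s^TBs\le\kappa\,y^Ts,\qquad y^Ts\le s^TB's\le\kappa'\,y^Ts .
\]
The usual bound for the scalar seed is $\sqrt{\kappa'}$ gradients and $\sqrt{\kappa'\cond(B')}$ products per digit. The diagonal seed needs fewer gradients, but $\sqrt{\kappa\cond(B)}$ can be much larger than $\sqrt{\kappa'\cond(B')}$. This mirrors the observation in \cite{MA24}.

In the present setting the increase can be avoided. We have $\norm B\le2\norm{B'}$ and $y^Ts\ge\lambda(B')\norm s^2/\kappa'$. So with $S_1:=B$, $\beta_1:=\omega_1$ and $\beta_2:=2\norm{B'}$, the budget
\[
\Bigl(\sqrt\kappa,\ \sqrt{2\kappa'\cond(B')}\Bigr)
\]
is admissible. By Theorem~\ref{thm:upper}~2), IRIS combines the gradient count of the diagonal seed with the product count of the scalar seed. For this it suffices to add $(\kappa/\kappa')\lambda(B')$ to the diagonal entries and to truncate MINRES accordingly.

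\subsection{Data terms of low effective rank}

Let $\CJ$ be quadratic with Hessian $A+S$, where $A\succeq0$ and $\mu I\preceq S\preceq LI$. Suppose that the spectrum of $S^{-1}A$ above $1$ consists of at most $\nu$ eigenvalues, counted with multiplicity. This is the usual low-rank structure of ill-posed problems \cite{FWAHWG11}. The standard bound for preconditioning with $S$ is $O(\nu+\ln(1/\eps))$ solves with $S$, each at a cost of order $\sqrt\chi$ products or more.

We can write $A+S=H+R$ with $S\preceq H\preceq2S$ and $R\succeq0$ of rank at most $\nu$. The budget $(\sqrt2,\sqrt{2\chi})$ is admissible with $\beta_1=2\omega_1$ and $\beta_2=2L$. By Theorem~\ref{thm:lbfgs}, structured L-BFGS needs only
\[
O\bigl(\nu+\ln(4/\eps)\bigr)\ \text{ gradients}\qquad\text{and}\qquad O\bigl(\nu+\sqrt\chi\ln(4/\eps)\bigr)\ \text{ products with }S .
\]
The effective rank and the cost of a regularizer solve thus enter additively.

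\section{Conclusions}\label{sec:concl}

For smooth strongly convex problems with fixed cheap operators and known linear curvature bounds, we have characterized how gradient evaluations can be traded against matrix-vector products. A budget is attainable essentially when a chain of additive seed matrices satisfies \eqref{eq:adm}. In the worst case and in large dimension, no other use of these oracles improves on truncated inner solves with such seeds by more than a factor polynomial in their number, once the gradient budget exceeds a constant.

For structured L-BFGS, the analysis suggests choosing the number of inner steps from the cost ratio of the oracles and tying the lower safeguard of the seed to that number. It also suggests using either a linear inner solver or one whose residual is carried over. We have not tested these rules numerically.

Our upper bounds do not cover ROSE as implemented, with changing seeds, Armijo steps and non-convex objectives. Our lower bounds do not apply to solvers that use more than products with $S$, such as multigrid or sparse factorizations. The optimal trade-off for non-convex objectives, and for regularizer Hessians that vary strongly with $x$, remains open.

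\end{document}
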